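# Finite Particle Clouds Maximize Geometric Effective Sample Size on Generic Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric effective sample size (gESS) counts the particles of a weighted measure that remain distinguishable after heat diffusion. We ask which probability measure makes this count largest. On a homogeneous manifold, the answer is uniform volume, and no finite cloud is optimal. We show that this case is exceptional. For a generic smooth metric on any closed manifold of dimension $m\ge2$, the unique maximizer has finitely many atoms at every diffusion time $t$. It has exactly two atoms when $t$ is large. As $t\downarrow0$, the number of atoms exceeds every multiple of $\{t^{-1}\log(1/t)\}^{m/2}$, and it is $t^{-m/2+o(1)}$ along a sequence. The finiteness proof uses a rapidly oscillating perturbation of the metric and requires neither analyticity nor symmetry. It also shows that the heat-kernel channel generically has a finitely supported capacity-achieving input at every noise level.

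## 1 INTRODUCTION

Let $\mathcal M$ be a closed Riemannian manifold with heat kernel $k_t$. You and Cho (2026) count the distinguishable particles in a weighted measure $P$ by

$$
\mathrm{gESS}_P(t)=\left[\iint s_t\,dP\,dP\right]^{-1},
\qquad
s_t(x,y)=\frac{k_{2t}(x,y)}{\sqrt{k_{2t}(x,x)k_{2t}(y,y)}}.
\tag{1}
$$

They use (1) to assess a given cloud. We study the corresponding design question. Which probability measure has the largest gESS, and how many particles does it need?

On a sphere, gESS is a constant multiple of effective occupied volume. Uniform volume is then the only maximizer, so every finite cloud can be improved. On a general manifold, the denominator of $s_t$ varies with location. One might expect the maximizer to respond with a smooth, slightly nonuniform density. A formal small-time calculation supports this expectation to every order.

For a generic metric, the expectation is wrong at every scale. A finite cloud strictly outperforms every other probability measure, including all densities and all larger clouds. Such metrics occur arbitrarily close to the round metric.

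**Contributions.** The main result is generic finiteness of the maximizer, simultaneously for all $t>0$. Three further results accompany it. First, the same conclusion holds when gESS is replaced by Shannon mutual information. Second, we find the lower growth exponent of the number of atoms as $t\downarrow0$. Third, we identify the maximizer for large $t$ as an equally weighted pair. Proofs are in the appendix.

## 2 RELATED WORK

**Maximum diversity.** The quantity (1) is an order-two diversity in the sense of Leinster and Cobbold (2012). For a symmetric similarity kernel, an order-two maximizer also maximizes the diversities of all orders in $[0,\infty]$ (Leinster and Roff, 2021, Theorem 7.1 and Corollary 7.3). Our results therefore apply to that whole family. Much of this literature concerns the nonsmooth kernel $e^{-d(x,y)}$. For example, Dajani (2026) determines its maximizers on disks and three-dimensional balls.

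**Discrete energy minimizers.** Mildly repulsive interactions have discrete minimizers in Euclidean space (Carrillo et al., 2017) and on manifolds (Vlasiuk, 2020). Bilyk et al. (2021) and Park (2026) restrict the supports of minimizers on spheres. A main tool there is that the kernel must be conditionally positive semidefinite on an optimal support. This gives no information for $s_t$, which is strictly positive definite on all of $\mathcal M$.

**Discrete optimal inputs.** Smith (1971) proved that the amplitude-constrained scalar Gaussian channel has a finite optimal input. His argument uses the isolation of zeros of analytic functions of one variable. In several variables, that method yields sparse support but not finite support (Chan et al., 2005). Wang et al. (2025) obtain a logarithmic gain in the scalar support bound from near-uniformity of the output. Our lower bound follows the same principle through a different estimate. We know of no earlier generic finiteness theorem for either heat-kernel problem considered here.

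**Tools.** Our proof combines correctors from homogenization (Bensoussan et al., 1978), a harmonic gauge, and a dimension count of Thom–Mather type. Kergin interpolation handles colliding critical points, as in Gass and Stecconi (2024). The required nondegeneracy is a form of the heat-kernel embedding of Bérard et al. (1994).

## 3 MAXIMAL GEOMETRIC EFFECTIVE SAMPLE SIZE

The manifold $\mathcal M$ is smooth, closed, and connected, with dimension $m\ge2$. Write $V$ for its volume and $\nu$ for normalized volume. The kernel $k_t$ of $H_t=e^{t\Delta}$ and the norm $\|\cdot\|_2$ are taken with respect to $\nu$. The eigenvalues of $-\Delta$ are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\varphi_r$. Set

$$
h_t(x)=\sqrt{k_{2t}(x,x)},\qquad \Theta(t)=\|h_t\|_2^2=\sum_{r\ge0}e^{-2\lambda_rt}.
$$

The effective occupied volume of $P$ is $U_{2,P}(t)=\|H_tP\|_2^{-2}$. Its ordinary effective sample size is $\mathrm{ESS}(P)=[\sum_xP(\{x\})^2]^{-1}$, which may be infinite. Let $G(t)$ be the supremum of $\mathrm{gESS}_P(t)$ over all Borel probability measures.

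**Theorem 1 (Contact condition and heat-trace comparison).** *For every $t>0$, the supremum is attained at a unique measure $P_t$. The measure $\mu_t=G(t)P_t/h_t$ satisfies*

$$
H_{2t}\mu_t\ge h_t\ \text{ on }\mathcal M,\qquad H_{2t}\mu_t=h_t\ \text{ on }\operatorname{supp}P_t.
\tag{2}
$$

*Moreover,*

$$
\mathrm{gESS}_\nu(t)\le\Theta(t)\le G(t).
$$

*If $h_t$ is constant, both inequalities are equalities and $P_t=\nu$. Otherwise, both are strict.*

Condition (2) is the usual equilibrium condition for an energy. It places the support where a heat-smoothed measure touches $h_t$ from above. We write

$$
N(t)=\#\operatorname{supp}P_t\in\{1,2,\ldots,\infty\}.
$$

## 4 FINITE SUPPORT

Give the space of smooth metrics on $\mathcal M$ the $C^\infty$ topology. A property is *generic* if it holds on a countable intersection of open dense sets. Such an intersection is dense.

**Theorem 2 (Finiteness at every scale).** *For a generic metric, $N(t)<\infty$ for every $t>0$. More precisely, for each integer $j\ge1$ there is $t_j\in(0,1/j)$ such that*

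$$
\sup_{t_j\le t\le j}N(t)\le t_j^{-m/2-1/j}.
\tag{3}
$$

Thus, the best gESS available with at most $n$ particles stops increasing at $n=N(t)$. Nonhomogeneity alone does not imply this. By uniqueness, $P_t$ is invariant under isometries. On a torus of revolution, it therefore has no atoms.

The proof adds a small ripple to the metric. Both sides of (2) inherit the ripple, but their responses differ because $h_t$ is a norm of heat solutions. The difference cannot vanish at a contact point. For a suitable ripple, it permits only a bounded number of contacts in each ball of the ripple's size.

The same mechanism applies to the mutual information of the heat-kernel channel,

$$
I_P(t)=\iint k_t(x,y)\log\frac{k_t(x,y)}{H_tP(y)}\,d\nu(y)\,dP(x).
$$

Its exponential is a Shannon count of distinguishable particles.

**Theorem 3 (Finite capacity-achieving input).** *For a generic metric and every $t>0$, the unique probability measure maximizing $I_P(t)$ has finite support.*

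## 5 ASYMPTOTIC INTERPRETATION

### 5.1 Small-time behavior

The next result holds for every metric.

**Theorem 4 (Uniformity below the design scale).** *As $t\downarrow0$,*

$$
\frac{G(t)}{\Theta(t)}=1+\frac{t^3}{18}\int|\nabla\mathrm{Scal}|^2\,d\nu+O(t^4).
\tag{4}
$$

*For each fixed $R>0$,*

$$
U_{2,P_t}\left(\frac{t}{R\log(1/t)}\right)\to1.
\tag{5}
$$

*Consequently, $G(t)\sim V(8\pi t)^{-m/2}$ and*

$$
\frac{\mathrm{ESS}(P_t)}{G(t)\{\log(1/t)\}^{m/2}}\to\infty.
\tag{6}
$$

The optimal cloud looks uniform even at resolutions much finer than the one for which it was chosen. Since $N(t)\ge\mathrm{ESS}(P_t)$, exact optimality requires far more particles than gESS reports. Combining (3) and (6) gives the growth exponent.

**Corollary 5 (Lower growth exponent).** *For a generic metric,*

$$
\liminf_{t\downarrow0}\frac{\log N(t)}{\log(1/t)}=\frac m2.
$$

### 5.2 Large-time spectral behavior

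**Theorem 6 (Two-atom regime).** *Suppose $\lambda_1$ is simple. Suppose also that $\varphi_1$ has a unique global maximum point $x_+$ and a unique global minimum point $x_-$, both nondegenerate. For all sufficiently large $t$,*

$$
P_t=\tfrac12\delta_{x_+(t)}+\tfrac12\delta_{x_-(t)}.
$$

*As $t\to\infty$, $x_\pm(t)\to x_\pm$ and*

$$
G(t)-1\sim\tfrac14\{\varphi_1(x_+)-\varphi_1(x_-)\}^2e^{-2\lambda_1t}.
$$

*The hypotheses hold on an open dense set of metrics.*

Generically, then, $N(t)$ is bounded on every interval $[t_0,\infty)$ with $t_0>0$.

## 6 DISCUSSION

Effective occupied volume and gESS have the same maximizer on homogeneous manifolds. On a generic manifold, they lead to different designs. The first is maximized by uniform volume. The second is maximized by finite clouds, which pass from near-uniformity at fine scales to two atoms at coarse scales.

Two limitations remain. The bound (3) is sharp in its exponent along a sequence, but it does not control the upper limit in Corollary 5. Also, a Baire argument does not decide finiteness for a prescribed metric. Closed hyperbolic surfaces would be a natural test case.

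## A PROOFS

### A.1 Proof of Theorem 1

The reciprocal of gESS is $\|H_t(P/h_t)\|_2^2$. This functional is weakly continuous. It is strictly convex because $H_t$ is injective on distributions. Hence, it has a unique minimizer $P_t$.

Differentiating toward $\delta_x$ gives $\int s_t(x,y)\,dP_t(y)\ge1/G(t)$. Integration against $P_t$ gives equality, so continuity gives equality throughout the support. This is (2). It follows that

$$
G(t)=\|H_t\mu_t\|_2^2\ge\|H_{2t}\mu_t\|_2^2\ge\|h_t\|_2^2.
$$

Equality throughout forces $H_t\mu_t$ to be constant and $h_t=H_{2t}\mu_t$, so $h_t$ is constant. Jensen's inequality gives

$$
\mathrm{gESS}_\nu(t)=\|H_t(h_t^{-1})\|_2^{-2}\le\left(\int h_t^{-1}d\nu\right)^{-2}\le\|h_t\|_2^2.
$$

The last step is strict unless $h_t$ is constant. If $h_t$ is constant, then $\mathrm{gESS}_P(t)=h_t^2U_{2,P}(t)\le h_t^2$, with equality at $\nu$. ∎

### A.2 Counting minima under an oscillating perturbation

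Fix a metric $g$, an integer $a\ge5$, and numbers $\beta\in(0,1)$ and $T\ge1$. Set $b=\lceil a/(1-\beta)\rceil+2$.

**An algebraic obstruction.** Let $\mathcal P_K$ denote the polynomials on $\mathbb R^m$ of degree at most $K$. Take an integer $L>\dim\mathcal P_b$ and put $K=2L-1$. For smooth $f$, let $\pi f$ be the sum of its Taylor terms at zero of degrees $b+1,\ldots,K$.

**Lemma 7.** *There is a closed semialgebraic set $\Sigma\subset\pi\mathcal P_K$, of codimension at least $L-\dim\mathcal P_b$, with the following property. If $f$ has $L$ distinct critical points with a common value in $\{|y|\le\rho\}$, where $\rho\le1$, then*

$$
\operatorname{dist}(\pi f,\Sigma)\le C_{m,K}\,\rho\sup_{|y|\le1}|D^{K+1}f|.
$$

*Proof.* Let $\Sigma_0\subset\mathcal P_K$ consist of polynomials whose value and gradient vanish at some $L$ distinct points. For fixed points $y_1,\ldots,y_L$, these $(m+1)L$ linear conditions are independent. Indeed, the polynomials $\ell(y)\prod_{j\ne i}|y-y_j|^2$, with $\ell$ affine, prescribe the first jet at $y_i$ and have zero first jet at the other points.

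The points contribute $mL$ parameters, so $\dim\Sigma_0\le\dim\mathcal P_K-L$. Put $\Sigma=\overline{\pi\Sigma_0}$. Projection and closure preserve semialgebraicity and do not increase dimension (Bochnak et al., 1998, Chapter 2). This gives the codimension bound.

Subtract the common critical value from $f$. Let $\mathcal K$ be Kergin interpolation at the $L$ points, each listed twice. It is a linear projection onto $\mathcal P_K$ that matches values and gradients at these points (Kergin, 1980). Its formula uses averages of derivatives of order at most $K$ over simplices spanned by the nodes (Micchelli, 1980). Thus, its norm on $C^K(\{|y|\le\rho\})$ is bounded in terms of $m$ and $K$.

Let $p$ be the degree-$K$ Taylor polynomial of $f$. Then $\mathcal Kf\in\Sigma_0$, and

$$
\|\mathcal Kf-p\|=\|\mathcal K(f-p)\|\le C\rho\sup|D^{K+1}f|.
$$

Applying $\pi$ completes the proof. ∎

**Choice of the ripple.** Fix a smooth embedding $\iota:\mathcal M\to\mathbb R^n$. Let $\mathcal Q$ be the manifold of tuples $q=(x,e,\vartheta,A)$. Here, $e:\mathbb R^m\to T_x\mathcal M$ is a $g$-orthonormal frame, $\vartheta\in(\mathbb R/2\pi\mathbb Z)^n$, and $A$ is a positive definite symmetric $m\times m$ matrix. Choose $L>\dim\mathcal Q+\dim\mathcal P_b$ in Lemma 7.

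Let $\mathcal Z$ be the space of real trigonometric polynomials on $\mathbb R^n$ of degree at most $K+2$. Define

$$
\mathcal L_A=(\operatorname{tr}A)\Delta_y+(m-2)\sum_{i,j}A_{ij}\partial_i\partial_j,
\qquad
J_qZ=\pi\mathcal L_A\big[Z(\vartheta+d\iota(ey))\big].
$$

Each map $J_q:\mathcal Z\to\pi\mathcal P_K$ is onto. To see this, note that polynomials in the functions $\sin(\,\cdot_i-\vartheta_i)$ realize every $(K+2)$-jet at $\vartheta$, and that $d\iota\circ e$ is injective. Since $m\ge2$, the operator $\mathcal L_A$ is a Laplacian in suitable linear coordinates. It therefore maps homogeneous polynomials of degree $j+2$ onto those of degree $j$.

Consequently, $(q,Z)\mapsto J_qZ$ is a submersion. The preimage of $\Sigma$ is a finite union of manifolds of dimension less than $\dim\mathcal Z$. Its projection to $\mathcal Z$ has measure zero. We may therefore fix $Z$ such that

$$
J_qZ\notin\Sigma\qquad\text{for every }q\in\mathcal Q.
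\tag{7}
$$

**The perturbed metrics.** For small $\delta>0$, define

$$
\mathcal Tw=(\Delta w)g+(m-2)\nabla^2w,\qquad
z=\delta^{a+4}Z(\iota/\delta),\qquad
\eta=\mathcal T\Delta z.
$$

Let $\mathcal O_\delta$ be the set of metrics

$$
\tilde g=g+\eta+\theta,\qquad\|\theta\|_{C^{\lceil1/\delta\rceil}(g)}<\delta^{2a}.
$$

This set is nonempty and open in $C^\infty$. Its members lie within $O(\delta)$ of $g$ in $C^{a-1}$.

Take $t\in[\delta^{2\beta},T]$. Put $\varepsilon=\delta/\sqrt t$ and define $\alpha$ by $\varepsilon^\alpha=\delta^a$. For small $\delta$,

$$
\delta/\sqrt T\le\varepsilon\le\delta^{1-\beta},\qquad4\le\alpha\le b-2.
$$

We now rescale. Divide $g,\tilde g,\eta,\theta$ by $t$ and $z$ by $t^2$, keeping the same symbols. Time $t$ becomes time one. The identity $\eta=\mathcal T\Delta z$ persists, and $z=\varepsilon^{\alpha+4}Z(\iota/\delta)$. Derivatives and norms refer to the rescaled $g$, while $\tilde\Delta$ is the Laplacian of the rescaled $\tilde g$. Set $\chi=\mathcal Tz$. A colon denotes contraction of two-tensors.

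The rescaled background metrics have uniformly bounded geometry because $t\le T$. Schauder and product estimates therefore have uniform constants. Below, $\lesssim$ and $O(\cdot)$ are uniform in $t$, in $\tilde g\in\mathcal O_\delta$, and in sufficiently small $\delta$. Constants and thresholds may depend on the order of differentiation.

**Lemma 8.** *Suppose $\partial_sv=\tilde\Delta v$ and $|v|\le1$ on $\mathcal M\times[1/2,1]$. At $s=1$,*

$$
|\nabla^iv|\lesssim1+\varepsilon^{\alpha+3/2-i}\qquad(i\ge0),
\tag{8}
$$

$$
\nabla^jv=(\nabla^j\chi):\nabla^2v+O(\varepsilon^{\alpha+5/2-j})\qquad(j>b).
\tag{9}
$$

*Proof.* Write $f\in S^\gamma$ if $\|f\|_{C^i}\lesssim\varepsilon^{\gamma-i}$ for every integer $i\ge0$. Write $f\in B^\gamma$ if $\|f\|_{C^\sigma}\lesssim1+\varepsilon^{\gamma-\sigma}$ for every $\sigma\in\{1/2,3/2,\ldots\}$. Differentiation lowers either index by one. Moreover,

$$
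S^\gamma S^{\gamma'}\subset S^{\gamma+\gamma'},\qquad S^\gamma\subset B^\gamma,\qquad B^\gamma\subset S^0\ \text{ if }\gamma\ge1.
$$

By construction, $z\in S^{\alpha+4}$, $\chi\in S^{\alpha+2}$, $\eta\in S^\alpha$, and $\theta\in S^{2\alpha}$.

The difference formula for the two connections gives

$$
\tilde\Delta v=\tilde g^{ij}\nabla_i\nabla_jv-\tilde g^{ij}\tilde g^{kl}\left(\nabla_i\tilde g_{jl}-\tfrac12\nabla_l\tilde g_{ij}\right)\nabla_kv.
$$

The inverse metric is $g^{-1}-\eta$ modulo $S^{2\alpha}$. Up to sign, the first-order coefficient is $\operatorname{div}\eta-\frac12d\operatorname{tr}\eta$ modulo $S^{2\alpha-1}$. The operator $\mathcal T$ was chosen so that

$$
\operatorname{div}\mathcal Tw-\tfrac12d\operatorname{tr}\mathcal Tw=(m-2)\operatorname{Ric}(\nabla w,\cdot).
$$

With $w=\Delta z$, the right side lies in $S^{\alpha+1}$. Hence,

$$
\Delta v=\tilde\Delta v+(\eta+R_2):\nabla^2v+R_1\cdot\nabla v,\qquad R_1,R_2\in S^{\alpha+1}.
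\tag{10}
$$

Let $v_l=\partial_s^lv(\cdot,1)$, so $\tilde\Delta v_l=v_{l+1}$. The coefficients of $\tilde\Delta$ are uniformly $C^1$ and independent of time. Interior parabolic Schauder estimates on nested time intervals give $\|v_l\|_{C^{5/2}}\lesssim1$ for each $l$. Apply the elliptic Schauder estimate to (10), together with

$$
\|f_1f_2\|_{C^\sigma}\lesssim\|f_1\|_{C^0}\|f_2\|_{C^\sigma}+\|f_1\|_{C^\sigma}\|f_2\|_{C^0}.
$$

This yields

$$
\|v_l\|_{C^{\sigma+2}}\lesssim1+\|v_{l+1}\|_{C^\sigma}+\varepsilon^\alpha\|v_l\|_{C^{\sigma+2}}+\varepsilon^{\alpha-\sigma}.
$$

The third term is absorbed for small $\delta$. Induction on $\sigma$ gives $v_l\in B^{\alpha+2}$ for each $l$. Taking $\sigma=i+1/2$ proves (8). It also follows that $\nabla^iv\in S^0$ for $i\le4$.

Commuting derivatives expresses $\Delta\chi-\eta$ through curvature terms involving only $\nabla z$ and $\nabla^2z$. Thus, $\Delta\chi-\eta\in S^{\alpha+2}$. The product rule gives

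$$
\Delta(\chi:\nabla^2v)-\eta:\nabla^2v\in S^{\alpha+1}.
$$

By (10), $\Delta(v-\chi:\nabla^2v)\in B^{\alpha+1}$. Schauder estimates now give $v-\chi:\nabla^2v\in B^{\alpha+3}$. For $j>b\ge\alpha+2$, its $j$th derivative is $O(\varepsilon^{\alpha+5/2-j})$.

Finally, expand $\nabla^j(\chi:\nabla^2v)$. Since $\nabla^3v\in S^0$, each term with a derivative on $\nabla^2v$ is $O(\varepsilon^{\alpha+3-j})$. This proves (9). ∎

**Proposition 9 (Counting minima).** *Let $Y$ be a smooth Banach-space-valued solution of $\partial_sY=\tilde\Delta Y$ on $\mathcal M\times[1/2,1]$, with $\|Y\|\lesssim1$. Write $Y(x)=Y(x,1)$. Let $\Psi$ be a smooth real function near $Y(\mathcal M)$, with each derivative of positive order uniformly bounded on $Y(\mathcal M)$. Suppose that, for a uniform $c>0$,*

$$
-d^2\Psi(\nabla_\xi Y,\nabla_\xi Y)\ge c|\xi|^2\qquad(\xi\in T\mathcal M).
\tag{11}
$$

*Then, for small $\delta$, the function $F=\Psi\circ Y$ has $O(\delta^{-m})$ global minimum points.*

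*Proof.* Applying linear functionals shows that (8) holds for $Y$. The chain rule then gives (8) for $F$ when $i\ge1$.

Fix $j>b$. Apart from $d\Psi(\nabla^jY)$, each term of $\nabla^jF$ contains at least two derivatives of $Y$. Their orders are positive and sum to $j$. By (8), such a term is bounded by a constant times

$$
1+\varepsilon^{\alpha+3/2-(j-1)}+\varepsilon^{2\alpha+3-j}\lesssim\varepsilon^{\alpha+5/2-j}.
$$

At a given point $x$, apply (9) to the scalar solution $d\Psi_{Y(x)}\circ Y$. We obtain

$$
\nabla^jF=(\nabla^j\chi):A+O(\varepsilon^{\alpha+5/2-j}),\qquad A=d\Psi(\nabla^2Y).
\tag{12}
$$

The tensor $A$ is uniformly bounded. At a minimum point $x$, (11) gives

$$
A=\nabla^2F-d^2\Psi(\nabla Y,\nabla Y)\succeq cg.
\tag{13}
$$

Choose a frame $e$ at $x$ that is orthonormal for the original, unscaled metric. Put

$$
f(y)=\varepsilon^{-\alpha-2}F(\exp_x(\delta ey)).
$$

Here, $\varepsilon y$ is a normal coordinate for the rescaled metric, and we regard $A(x)$ as a matrix in that coordinate. Replacing covariant derivatives in (12) by coordinate derivatives introduces only lower derivatives of $F$ and $z$. These fit within the stated error. Also,

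$$
\delta^{-1}\iota(\exp_x(\delta ey))=\delta^{-1}\iota(x)+d\iota(ey)+O(\delta)
$$

in every $C^i$ norm on the unit ball. With $q=(x,e,\iota(x)/\delta,A(x))$, equation (12) therefore gives

$$
\pi f=J_qZ+O(\varepsilon^{1/2}),\qquad\sup_{|y|\le1}|D^{K+1}f|\lesssim1.
$$

By (13), $q$ ranges over a fixed compact subset of $\mathcal Q$. By (7), $\operatorname{dist}(J_qZ,\Sigma)\ge d_0>0$ on that subset. If $f$ had $L$ global minimum points in $\{|y|\le\rho\}$, Lemma 7 would give $d_0\lesssim\rho+\varepsilon^{1/2}$. This is false for a small fixed $\rho$ and all small $\delta$.

In the original metric, each ball of radius $\rho\delta$ centered at a global minimum thus contains fewer than $L$ global minima. A maximal $\rho\delta$-separated set of such points has $O(\delta^{-m})$ elements. The claim follows. ∎

### A.3 Proof of Theorems 2 and 3

Keep the rescaled setting of Section A.2. Let $\kappa_s$ be the heat kernel of $\tilde g$ with respect to its Riemannian volume. These metrics have uniformly bounded curvature, and their unit balls have volume bounded below. Balls of every radius $r$ have volume $O(r^m)$. The Gaussian estimates of Li and Yau (1986) give

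$$
ce^{-Cd(x,y)^2}\le\kappa_s(x,y)\le Ce^{-cd(x,y)^2},\qquad\tfrac12\le s\le2.
\tag{14}
$$

Set $\Phi(x)=\kappa_1(x,\cdot)\in L^2(\mathrm{vol}_{\tilde g})$. Its squared norm is $\kappa_2(x,x)$, which is bounded above and away from zero. We claim that, for small $\delta$,

$$
\|r\Phi(x)+\nabla_\xi\Phi(x)\|\ge c\qquad\text{whenever }r^2+|\xi|^2=1.
\tag{15}
$$

Otherwise, take a sequence with $\delta\to0$ along which the left side tends to zero. After passing to a subsequence, $x$, $r$, and the normal-coordinate components of $\xi$ converge, and $t\to t_*\in[0,T]$. If $t_*>0$, the rescaled metrics converge in $C^3$ to a multiple of the original metric. If $t_*=0$, they converge locally in $C^3$ to the Euclidean metric, in normal coordinates at $x$.

The heat kernels converge locally in $C^1$, by (14), Schauder estimates, and uniqueness of bounded heat solutions. The limiting heat operator then annihilates a nonzero combination of a point mass and its first derivative. This is impossible, by eigenfunction expansion on $\mathcal M$ or Fourier transformation on $\mathbb R^m$. Hence, (15) holds.

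**Theorem 2.** Overlaps are unchanged by the joint rescaling of metric and time, and by the normalization of volume. Put

$$
\mu=G(t)P_t/\|\Phi\|,\qquad u(x,s)=\int\kappa_{1+s}(x,y)\,d\mu(y),
$$

where $P_t$ and $G(t)$ belong to the perturbed metric. By (2), $u(\cdot,1)-\|\Phi\|$ is nonnegative and vanishes on $\operatorname{supp}P_t$.

For $x$ in the support, (14) gives $c\,\mu(B(x,2))\le u(x,1)=\|\Phi(x)\|\le C$. Every unit ball therefore has uniformly bounded $\mu$-mass. Summing the upper bound in (14), using polynomial volume growth, gives $u\lesssim1$ for $s\in[1/2,1]$.

Apply Proposition 9 with

$$
Y(x,s)=\big(u(x,s),\kappa_s(x,\cdot)\big)\in\mathbb R\oplus L^2,\qquad\Psi(u,\Phi)=u-\|\Phi\|.
$$

The derivatives of $\Psi$ are bounded because $\|\Phi\|$ is bounded below. Condition (11) follows from (15), since

$$
-d^2\Psi(\nabla_\xi Y,\nabla_\xi Y)=\|\Phi\|^{-1}\min_{r\in\mathbb R}\|r\Phi+\nabla_\xi\Phi\|^2.
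$$

Undoing the rescaling, every metric in $\mathcal O_\delta$ satisfies

$$
N(t)\le C\delta^{-m}\qquad(\delta^{2\beta}\le t\le T).
$$

Given $j$, take $T=j$ and $\beta>m/(m+2/j)$. For small $\delta$, (3) holds throughout $\mathcal O_\delta$ with $t_j=\delta^{2\beta}<1/j$. Since $g$ and $a$ were arbitrary, the metrics admitting such a $t_j$ contain an open dense set. Intersecting over $j$ proves the theorem. ∎

**Theorem 3.** The functional $I_P(t)$ is a linear term plus the entropy of $H_tP$. It is weakly continuous and strictly concave, so it has a unique maximizer $P^*$. Put $p=H_tP^*$ and

$$
\Psi(v)=-\int v\log(v/p)\,d\nu
$$

for positive $v\in C(\mathcal M)$. Differentiating toward $\delta_x$ gives $\Psi(k_t(x,\cdot))\ge-I_{P^*}(t)$. As in Section A.1, equality holds on $\operatorname{supp}P^*$.

Take a metric in $\mathcal O_\delta$ and $t\in[1/T,T]$, with $\delta^{2\beta}<1/T$. Set $Y(x,s)=k_{st}(x,\cdot)\in C(\mathcal M)$. On this range, the rescaled diameter is bounded, and the rescaled volume is bounded above and away from zero. By (14), $Y$ and $p$ lie between positive constants. The derivatives of $\Psi$ are therefore bounded. By (15),

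$$
-d^2\Psi(\nabla_\xi Y,\nabla_\xi Y)=\int\frac{(\nabla_\xi Y)^2}{Y}\,d\nu\ge c|\xi|^2.
$$

Proposition 9 gives finite support throughout $\mathcal O_\delta\times[1/T,T]$ for small $\delta$. Intersect the resulting open dense sets over integers $T$. ∎

### A.4 Proof of Theorem 4 and Corollary 5

Put $c_t^2=V(8\pi t)^{-m/2}$, $\bar h=h_t/c_t$, and $\bar\mu=\mu_t/c_t$. The diagonal heat expansion gives

$$
\bar h=1+\tfrac t6\mathrm{Scal}+O(t^2)
$$

in every $C^i$ norm. For a fixed integer $J\ge1$, define

$$
f_J=\sum_{i<J}\frac{(-2t\Delta)^i\bar h}{i!},\qquad\sigma=\bar\mu-f_J\nu.
$$

Then $f_J=1+O(t)$, so $0<f_J\le2$ for small $t$. The identity

$$
\frac{d}{ds}H_s\sum_{i<J}\frac{(-s\Delta)^i\bar h}{i!}=H_s\Delta\frac{(-s\Delta)^{J-1}\bar h}{(J-1)!}
$$

shows that $H_{2t}f_J=\bar h+O(t^J)$ uniformly.

By (2), $\int(H_{2t}\bar\mu-\bar h)\,d\sigma\le0$. Write $X(s)=\|H_s\sigma\|_2$. Since $\bar\mu(\mathcal M)\le X(t)+2$,

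$$
X(t)^2=\int H_{2t}\sigma\,d\sigma\le\int(\bar h-H_{2t}f_J)\,d\sigma\le C_Jt^J\{X(t)+4\}.
$$

Thus, $X(t)=O(t^{J/2})$. Taking $J=8$ gives

$$
\frac{G(t)}{c_t^2}=\|H_t\bar\mu\|_2^2=\int f_J\bar h\,d\nu+O(t^4)=\|\bar h\|_2^2+2t\|\nabla\bar h\|_2^2+O(t^4).
$$

Division by $\Theta(t)/c_t^2=\|\bar h\|_2^2=1+O(t)$ proves (4).

Now let $J$ be arbitrary and set $s=t/\{R\log(1/t)\}$. The eigenfunction expansion and Hölder's inequality give

$$
X(s)\le X(s/2)^{1-\omega}X(t)^\omega,\qquad\omega=\frac{s}{2t-s}\ge\frac{s}{2t}.
$$

For small $t$, $X(t)\le t^{J/3}$, and hence $X(t)^\omega\le e^{-J/(6R)}$.

The Li–Yau Harnack inequality gives $k_{s/2}\le C_0k_s$ for $s\le1$. Positivity of $\bar\mu$ then implies

$$
X(s/2)\le C_0\|H_s\bar\mu\|_2+2\le C_1\{1+X(s)\},
$$

where $C_1\ge1$ does not depend on $J$. Therefore,

$$
X(s)\le C_1e^{-J/(6R)}\{1+X(s)\}.
$$

For large $J$, it follows that $\limsup_{t\downarrow0}\|H_s\bar\mu-1\|_2\le2C_1e^{-J/(6R)}$. Letting $J\to\infty$ shows that this limit is zero. The density of $P_t$ with respect to $\bar\mu$ is $c_t^2\bar h/G(t)=1+O(t)$. This proves (5).

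Finally,

$$
U_{2,P_t}(s)^{-1}\ge\sum_xP_t(\{x\})^2k_{2s}(x,x)\ge\frac{\{1-o(1)\}c_s^2}{\mathrm{ESS}(P_t)}.
$$

The lower limit of the ratio in (6) is thus at least $R^{m/2}$. Since $R$ is arbitrary, (6) follows. In Corollary 5, (6) gives the lower bound and (3) gives the upper bound. ∎

### A.5 Proof of Theorem 6

Write $\varphi=\varphi_1$. The spectral expansion gives

$$
d_t(x,y):=e^{2\lambda_1t}\{1-s_t(x,y)\}\to\tfrac12\{\varphi(x)-\varphi(y)\}^2
$$

in $C^2(\mathcal M\times\mathcal M)$. The measure $P_t$ maximizes $\iint d_t\,dP\,dP$. Every weak limit therefore maximizes $\operatorname{Var}_P\varphi$. The only such measure is $\frac12(\delta_{x_+}+\delta_{x_-})$, with variance $\frac14\{\varphi(x_+)-\varphi(x_-)\}^2$. This proves weak convergence and the formula for $G(t)$.

By (2), $P_t$ is supported on the global maxima of $W_t=\int d_t(\cdot,y)\,dP_t(y)$. Up to an additive constant, the $C^2$ limit of $W_t$ is

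$$
\tfrac12\left[\varphi-\tfrac12\{\varphi(x_+)+\varphi(x_-)\}\right]^2.
$$

Its only global maxima are $x_\pm$, and both are nondegenerate. For large $t$, all global maxima of $W_t$ lie in two small coordinate balls on which $W_t$ is strictly concave. Each ball has positive mass, so each contains exactly one atom. The energy of a pair is $1-2w(1-w)(1-s_t)$, which is minimized at $w=1/2$.

The hypotheses are open by perturbation theory for a simple eigenvalue. Uhlenbeck (1976) proved that generic metrics have simple spectrum and that their nonconstant eigenfunctions are Morse. For density, it remains to make the extrema unique.

Start with such a metric, and choose one global maximum and one global minimum of $\varphi$. Let $0\le\zeta\le1$ be a smooth cutoff equal to one near these points. Take its support in small balls containing no zeros or other critical points of $\varphi$. For small $\tau>0$, put

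$$
\psi=(1+\tau\zeta)\varphi.
$$

This function has unique nondegenerate global extrema. Define $\omega=-\Delta\psi/(\lambda_1\psi)$ in the two balls and $\omega=1$ elsewhere. Then $\omega$ is positive and equals one outside two annuli on which $\nabla\psi\ne0$.

On these annuli, multiply $g$ by $\omega$ along $\nabla\psi$ and by $\omega^{1/(m-1)}$ on its orthogonal complement. The new volume is $\omega\,\mathrm{vol}_g$, and the new gradient of $\psi$ is $\omega^{-1}\nabla\psi$. The new Laplacian therefore sends $\psi$ to $\omega^{-1}\Delta\psi=-\lambda_1\psi$. These metrics converge smoothly to $g$ as $\tau\downarrow0$. By continuity of eigenvalues, $\psi$ spans their first nonconstant eigenspace for small $\tau$. This proves density. ∎
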